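# Nearly Worst-Case Graphs for the Geometric Embedding of Three-Terminal Cut Are Grid-Like

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric relaxation of minimum multiway cut due to Călinescu, Karloff, and Rabani has integrality gap $12/11$ when there are three terminals. The standard examples approaching this value are triangular grids, and Shin reported that a numerical search over arbitrary embedded graphs kept arriving at grids. We ask whether grid structure is forced.

For three terminals, we show that it is. Any graph whose ratio is within $\epsilon$ of $12/11$, planar or not, contains disjoint connected "rows" and disjoint connected "columns", each meeting $\Omega(1/\epsilon)$ members of the other family. It follows that the three-terminal integrality gap on graphs of treewidth at most $t$ is $12/11-\Theta(1/t)$, and that a minor-closed class has three-terminal gap $12/11$ exactly when it contains all planar graphs. We also show that all three-terminal sequences approaching $12/11$ have the same limiting weights on the central hexagon of the simplex. Finally, we prove that coming within $\epsilon$ of the gap for unrestricted $k$ requires $\Omega(1/\epsilon)$ terminals, so no finite graph attains that gap.

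# Chapter 1

# Introduction

The minimum multiway cut problem asks for the cheapest set of edges that separates $k$ given terminals of a weighted graph from one another. The best approximation algorithms for it embed the graph in a simplex and then round the embedding. Their limit is the integrality gap, and lower bounds on the gap are usually proved by weighting a grid drawn in the simplex.

Grids are convenient, but it is not clear that they are needed. Shin [13, Sections 4.3.2 and 4.3.3] tested this by starting from complete graphs and alternately optimizing the weights and the embedding. The search usually ended at a grid, wherever it began. This suggests an inverse question: *must every nearly worst-case graph contain something like a grid?* The alternative is that some very large but tree-like graph, such as one built recursively from small gadgets, does equally well.

We answer this question for $k=3$, the only $k\ge3$ for which the gap is known.

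## 1.1 Problem Definition

Let $G=(V,E)$ be a finite graph with nonnegative edge weights $w$ and terminals $t_1,\dots,t_k$. We call the elements of $V$ *nodes*, and write $w_0(G)$ for the cost of a minimum multiway cut.

Let $\Delta=\{x\in\mathbb R^k: x\ge0,\ \sum_i x_i=1\}$, with vertices $e^1,\dots,e^k$ and with distance equal to half the $L_1$ distance. An *embedding* is a map $\alpha:V\to\Delta$ with $\alpha(t_i)=e^i$. Its *volume*, $\mathrm{vol}$, is the sum over all edges of weight times length. We assume the volume is positive, and put
$$\gamma(G,\alpha)=w_0(G)/\mathrm{vol}.$$
The *integrality gap* $\tau_k^*$ is the supremum of $\gamma$ over all embedded graphs with $k$ terminals. We let $\tau^*_\infty=\sup_k\tau_k^*$.

The *size-$d$ grid* has as nodes the points of $\Delta$ whose coordinates are multiples of $1/d$. Two nodes are adjacent when their distance is $1/d$.

Our notion of grid structure is the following. A *weave of order $N$* in $G$ consists of two nonempty families of node sets, the *rows* and the *columns*, such that:

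- every row and every column induces a connected subgraph;
- the rows are pairwise disjoint, and the columns are pairwise disjoint;
- every row meets at least $N$ columns, and every column meets at least $N$ rows.

We also describe how a weave is embedded. Given offsets $\theta_1,\theta_2$, the levels $x_1\in\theta_1+\delta\mathbb Z$ divide $\Delta$ into open *row strips*, and the levels $x_2\in\theta_2+\delta\mathbb Z$ divide it into open *column strips*. A weave of order $N$ has *mesh* $\delta$ if, for some offsets, each row lies in a row strip, each column lies in a column strip, and each row or column meets members of the other family from at least $N$ different strips.

## 1.2 Prior Work

Dahlhaus et al. [8] proved the problem MAX-SNP hard for $k\ge3$. Călinescu, Karloff, and Rabani [4] introduced the relaxation and showed that $\tau_k^*\le3/2-1/k$.

Karger et al. [11] and Cheung, Cunningham, and Tang [6] independently proved that $\tau_3^*=12/11$. The latter authors also found the worst ratio among embeddings with each given denominator. In particular, for $d\equiv1\pmod 3$ the size-$d$ grid can be weighted to have ratio
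$$\frac{12d}{11d+1}.\tag{1.1}$$
This is the closest earlier work to ours. Its upper bounds depend on the denominator of the embedding, however, and not on the shape of the graph. We know of no earlier proof that the gap stays below $12/11$ for every fixed treewidth.

For larger $k$, Angelidakis, Makarychev, and Manurangsi [1] proved that
$$\tau_k^*\ge\frac6{5+1/(k-1)}.\tag{1.2}$$
Brakensiek et al. [2] proved $\tau^*_\infty\le1.2787$, and Chakarov and Makarychev [5] proved $\tau^*_\infty\ge1.2325$. Both [5] and the concurrent work [3] construct flows to certify that an instance is bad. We argue in the other direction, extracting flows from an arbitrary bad instance.

Weaves are a variant of the grid-like minors of Reed and Wood [12], who require a clique minor in the intersection graph where we require large minimum degree. The step from weaves to treewidth is an adaptation of their argument.

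## 1.3 Our Results

Our main result is a structure theorem for three terminals.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. If $k=3$, $\epsilon>0$, and $\gamma(G,\alpha)\ge12/11-\epsilon$, then $G$ has a weave of order at least $c_1/\epsilon$ and mesh $c_2\epsilon$.*

The order $1/\epsilon$ is best possible, and it determines how the gap depends on treewidth.

**Theorem 2.** *For $k=3$ and $t\ge1$, the supremum of $\gamma(G,\alpha)$ over graphs of treewidth at most $t$ is $12/11-\Theta(1/t)$. Given the embedding, a cut meeting the upper bound can be found with at most $3|V|$ two-terminal minimum cut computations.*

Thus no graph, however many nodes it has, improves on the trade-off between ratio and treewidth achieved by grids, except by a constant factor. We also obtain grid minors.

**Corollary 3.** *Let $k=3$ and $\gamma(G,\alpha)\ge12/11-\epsilon$. Then $G$ has a $g\times g$ square grid minor with $g\ge\epsilon^{-1/9+o(1)}$ as $\epsilon\to0$. If $G$ is planar, or excludes any fixed minor, then $g=\Omega(1/\epsilon)$. A minor-closed class has three-terminal gap $12/11$ if and only if it contains all planar graphs.*

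The weights are forced as well. For $k=3$, each edge can be drawn, without changing its length, as at most two segments parallel to the sides of $\Delta$. A segment has *type $i$* if $x_i$ is constant on it. Let $\mu_i$ be the measure on $\Delta$ that records weight times length of the type-$i$ segments. Write $dx=dx_1dx_2$ for area, and $\sigma_i$ for length on the side $x_i=0$.

**Theorem 4.** *Take any sequence of three-terminal embedded graphs, drawn in this way, with $w_0=1$ and $\gamma\to12/11$. On the hexagon $H=\{x\in\Delta:\max_j x_j<2/3\}$,*
$$\mu_i\longrightarrow\tfrac14\,dx+\tfrac16\,\sigma_i\qquad(i=1,2,3),$$
*in the sense that integrals of continuous functions with compact support in $H$ converge.*

We do not prove a grid theorem for $k\ge4$. We do obtain one necessary condition for being nearly worst-case when $k$ is unrestricted, even though $\tau^*_\infty$ is unknown.

**Theorem 5.** *For every $k\ge2$, we have $\tau^*_{1024k}\ge\tau_k^*+1/(10^4k)$. Hence a graph with ratio at least $\tau_\infty^*-\epsilon$ has at least $1/(10^4\epsilon)$ terminals, and no finite graph attains $\tau_\infty^*$.*

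## 1.4 Presentation Overview

Chapter 2 recasts the proof of the bound $12/11$ as an identity with nonnegative error terms. Chapter 3 uses this identity to prove Theorem 4. Chapter 4 proves Theorem 1 and its consequences. Chapter 5, which can be read independently, proves Theorem 5. Chapter 6 lists open questions.

# Chapter 2

# Background

In this chapter we set up the cuts used in our analysis. Until Chapter 5 we take $k=3$, and $i,j,l$ denote distinct indices. All constants in $O(\cdot)$ are absolute.

## 2.1 Drawing the graph

Let $|G|$ be the topological space in which each edge of $G$ is an arc. Following [4], we extend $\alpha$ to a continuous map $x:|G|\to\Delta$ that draws each edge as at most two side-parallel segments, with every coordinate monotone along the edge. This is possible because the three coordinate changes sum to zero. An edge of length zero is mapped to a point.

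We use *segment* for these pieces of $|G|$ of positive length. Connectivity always refers to $|G|$, so two edges that merely cross in the drawing do not meet.

For a point $p$ inside a segment, $w(p)$ is the weight of its edge. We write $d\ell$ for length, and $\mathrm{vol}_i(A)$ for the integral of $w\,d\ell$ over the type-$i$ part of $A\subseteq|G|$. An integral over a region of $\Delta$ means an integral over its preimage.

A level $a\in(0,1)$ is *generic* if it is not a coordinate of any node or bend. We use only generic levels, which excludes finitely many values. The set $\{p:x_j(p)=a\}$ is then finite, and for $g\ge0$,
$$\int_0^1\sum_{p:\,x_j(p)=a}g(p)\,da=\int_{\text{type}\ne j}g\,d\ell.\tag{2.1}$$
Let $u_j(a)$ be the total weight of the points with $x_j(p)=a$. By (2.1),
$$2\,\mathrm{vol}=\sum_j\int_0^1u_j(a)\,da.\tag{2.2}$$

## 2.2 One slice and one minimum cut

Let $M_i(a)$ be the cost of a minimum $t_j$–$t_l$ cut in the subgraph induced by the nodes with $x_i<a$. Slicing at $x_i=a$ and then taking this cut separates all three terminals. Shin [13, Section 5.3] considered similar cuts, a slice followed by exact minimum cuts, for $k=4$. Define
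$$\lambda=\min_{i,a}\big(u_i(a)+M_i(a)\big)\ \ge\ w_0(G).$$
Computing $\lambda$ takes at most $3|V|$ minimum cuts.

For $r\in\Delta$ with generic coordinates, let $L_{ij}(r)$ be the total weight of the points with $x_j=r_j$ and $x_i<r_i$. The level $x_j=r_j$ separates $t_j$ from $t_l$, so $L_{ij}(r)\ge M_i(r_i)$. Define the error terms
$$X_{ij}(r)=u_i(r_i)+L_{ij}(r)-\lambda,\qquad X(r)=\sum_iu_i(r_i)-2\lambda.$$
For almost every $r$ we have $L_{ij}(r)+L_{lj}(r)=u_j(r_j)$, so the six quantities $X_{ij}(r)$ sum to $3X(r)$. Therefore
$$0\le L_{ij}(r)-M_i(r_i)\le X_{ij}(r)\le3X(r).\tag{2.3}$$

Similarly, $M_i(a)\le u_j(b)$ for all generic $a,b$, and so
$$u_i(a)+u_j(b)\ge\lambda.\tag{2.4}$$
In particular, $Y(a)=\sum_iu_i(a)-3\lambda/2$ is nonnegative.

## 2.3 The volume identity

The ball/corner scheme of Karger et al. [11] uses a random point of $\Delta$ whose coordinates are each uniform on $[0,2/3]$. Their point lies on one of two line segments. We need a two-dimensional distribution, and use the disc solution of the Colonel Blotto game [10].

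Take the sphere whose equator is the incircle of $\Delta$. Choose a uniform point on it, and project it orthogonally to a point $r\in\Delta$. By Archimedes' theorem, each $r_i$ is uniform on $[0,2/3]$. The density of $r$ is bounded below by a positive constant on the inscribed disc $D$. Note that $D$ contains every $r\in\Delta$ with $\max_i r_i\le1/2$.

**Lemma 6.** *We have $\mathrm{vol}\ge\frac{11}{12}\lambda$. If $\lambda=1$ and $\mathrm{vol}\le\frac{11}{12}+\epsilon$, then*
$$\int_DX(r)\,dr=O(\epsilon)\qquad\text{and}\qquad\int_{2/3}^1Y(a)\,da=O(\epsilon).$$

*Proof.* Splitting the integrals in (2.2) at $2/3$ gives
$$2\,\mathrm{vol}=\frac23\big(2\lambda+\mathrm E X(r)\big)+\frac\lambda2+\int_{2/3}^1Y=\frac{11}6\lambda+\frac23\mathrm EX(r)+\int_{2/3}^1Y.$$
Both $X$ and $Y$ are nonnegative, and the claims follow. □

# Chapter 3

# The Limiting Weights

In this chapter we prove Theorem 4. We first determine the limits of the slice costs $u_i$, and then recover the weights from them.

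By Lemma 6, $w_0\le\lambda\le\frac{12}{11}\mathrm{vol}$, so $\lambda\to1$ along the sequence. We may therefore rescale so that $\lambda=1$ and $\mathrm{vol}\to11/12$. By compactness, it suffices to consider a subsequence along which each $\mu_i$ converges weakly on $\Delta$.

Let $m_j$ be the limit of $\mu_i+\mu_l$, and let $\nu_j$ be the image of $m_j$ under $x_j$. By (2.1), $u_j(a)\,da$ converges weakly to $\nu_j$.

## 3.1 The slice costs

**Lemma 7.** *Each $\nu_i$ is absolutely continuous, with density $5/6-a/2$ on $(0,2/3)$ and $1/2$ on $(2/3,1)$.*

*Proof.* On the interior of $\Delta$, the functions $X$ converge as distributions to
$$X_\infty=\nu_1(r_1)+\nu_2(r_2)+\nu_3(r_3)-2.$$
This distribution is nonnegative, and by Lemma 6 it vanishes on the interior of $D$. Use coordinates $(r_1,r_2)$ and apply $\partial_1\partial_2$. Only the term $\nu_3$ survives, so $\nu_3''=0$ on $(0,2/3)$. The same holds for $\nu_1$ and $\nu_2$.

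Thus the $\nu_i$ have affine densities on $(0,2/3)$. Since $X_\infty$ vanishes inside $D$, these densities have the form
$$p_i-\kappa a,\qquad\text{with}\quad p_1+p_2+p_3-\kappa=2.$$

By (2.4), the three functions $u_i(a)+u_j(a)-1$ are nonnegative, and they sum to $2Y(a)$. Lemma 6 therefore gives $u_i\to1/2$ in $L^1(2/3,1)$.

It remains to find $\kappa$ and the $p_i$. Averaging (2.4) over $b\in(2/3,1)$ shows that $\nu_i\ge\frac12\,da$, so $p_i-2\kappa/3\ge1/2$. On the other hand, inside the corner $r_i>2/3$ we have
$$0\le X_\infty=\tfrac12-(p_i-\kappa r_i).$$
Letting $r_i$ decrease to $2/3$ gives the reverse inequality. Hence $p_i=1/2+2\kappa/3$, which forces $\kappa=1/2$ and $p_i=5/6$.

The three densities have total mass $3(4/9+1/6)=11/6$. By (2.2), this is the entire mass of $\nu_1+\nu_2+\nu_3$. So there are no atoms at $0$, $2/3$, or $1$. □

## 3.2 Recovering the weights

*Proof of Theorem 4.* By Lemma 7, $X_\infty$ vanishes on the whole interior of $H$. By (2.3), the $X_{ij}$ tend to zero there as distributions, and so
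$$L_{ij}(r)\longrightarrow1-\Big(\frac56-\frac{r_i}2\Big)=\frac16+\frac{r_i}2.$$

Let $\varphi(r_i)\psi(r_j)$ be a smooth test function supported in the interior of $H$, and put $\Phi(z)=\int_z^1\varphi$. By (2.1),
$$\int L_{ij}(r)\,\varphi(r_i)\psi(r_j)\,dr=\int\Phi(x_i)\psi(x_j)\,d(\mu_i+\mu_l).$$
Pass to the limit. For any open box $I\times J$ in the interior of $H$, in the coordinates $(x_i,x_j)$, we obtain
$$m_j\{x_i<a,\ x_j\in J\}=|J|\Big(\frac16+\frac a2\Big)$$
for almost every $a\in I$. By left continuity, this holds for every $a\in I$.

These sets and their differences determine $m_j$ on the interior of $H$ and on the part of $H$ in the side $x_i=0$. Exchanging $i$ and $l$ handles the side $x_l=0$. The side $x_j=0$ has $m_j$-measure zero, by Lemma 7. Thus, on $H$,
$$m_j=\tfrac12\,dx+\tfrac16(\sigma_i+\sigma_l).$$
The limit of $\mu_i$ is $(m_j+m_l-m_i)/2=\frac14dx+\frac16\sigma_i$. □

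The next chapter uses one consequence. Let $\Omega_0=\{x\in\Delta:\max_ix_i\le0.4\}$, a triangle of area $0.02$.

**Corollary 8.** *There is an absolute constant $\epsilon_0>0$ such that, if $\lambda=1$ and $\mathrm{vol}\le11/12+\epsilon_0$, then the volume inside $\Omega_0$ is at least $1/100$.*

*Proof.* The argument above used only that $\lambda=1$ and $\mathrm{vol}\to11/12$. Along any such sequence, the volume inside $\Omega_0$ tends to $\frac34\cdot0.02>1/100$. □

# Chapter 4

# Finding a Weave

Theorem 4 says that the edges cover the center of $\Delta$ evenly. It says nothing about how they are attached to each other, since even a single path can cover a region evenly. In this chapter we establish two facts about connectivity. Edges of one type continue along nearly straight lines, and edges of different types are joined within distance $O(\epsilon)$. Together these facts give the weave.

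We prove Theorem 1 under the weaker hypothesis
$$\lambda\ge(12/11-\epsilon)\,\mathrm{vol}.\tag{4.1}$$
A single node, serving as both a row and a column, is a weave of order 1 and of any mesh. So, by decreasing $c_1$, we may assume that $\epsilon$ is below any fixed positive constant. Scale the weights so that $\lambda=1$. Then $\mathrm{vol}\le11/12+\epsilon\le1$, and Lemma 6 and Corollary 8 apply.

By (2.2), there is a generic $\omega\in(0.41,0.42)$ with $\sum_ju_j(\omega)=O(1)$. We work in the triangle
$$\Omega=\{x\in\Delta:\max_ix_i<\omega\},$$
where all coordinates lie in $(0.16,0.42)$.

## 4.1 Straight flows

Orient each type-$i$ segment so that $x_{i+1}$ decreases and $x_{i+2}$ increases, with indices modulo 3. By a *flow* we mean a flow in $G$ that respects the capacities $w$ and is conserved at all non-terminal nodes. Its value at a point of a segment is signed according to our orientation.

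**Lemma 9.** *There are flows $h^1,h^2,h^3$ such that the function*
$$\eta=\sum_i\big|h^i-w\cdot\mathbf 1_{\text{type }i}\big|$$
*satisfies $\int_\Omega\eta\,d\ell=O(\epsilon)$.*

*Proof.* By Lemma 6, there is a generic $a\in(0.45,0.5)$ such that the integral of $X$ along the chord $D\cap\{r_1=a\}$ is $O(\epsilon)$. Let $f^1$ be a maximum flow from $t_2$ to $t_3$ in the subgraph induced by the nodes with $x_1<a$, extended by zero. Its value is $M_1(a)$.

For $b\in(0.16,0.42)$, the point $r=(a,b,1-a-b)$ lies in $D$. Let $f^\downarrow$ denote $f^1$ measured in the direction of decreasing $x_2$. The net flow across the level $x_2=b$ is $M_1(a)$. So for almost every such $b$, (2.3) gives
$$\sum_{p:\ x_2(p)=b,\ x_1(p)<a}\big(w(p)-f^\downarrow(p)\big)=L_{12}(r)-M_1(a)\le3X(r).$$
Every summand is nonnegative. It equals $w-f^1$ on type 1 and $w+f^1$ on type 3.

The same argument applies to the levels $x_3=b$, with flow measured toward increasing $x_3$. There the summands are $w-f^1$ on type 1 and $w+f^1$ on type 2. Integrating both inequalities over $b$ and using (2.1), we get
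$$\int_\Omega|f^1-\chi^1w|\,d\ell=O(\epsilon),$$
where $\chi^i$ is $+1$ on type $i$ and $-1$ on the other types.

Define $f^2$ and $f^3$ by cyclic symmetry, and put $h^i=-(f^j+f^l)/2$. The lemma follows because $-(\chi^j+\chi^l)/2$ is the indicator of type $i$. □

## 4.2 Small triangles

Let $0<s\le0.01$. For $\rho\in\mathbb R^3$ with $\sum_i\rho_i=1+s$, define
$$T(\rho)=\Big\{x:\ \sum_ix_i=1,\ \ x_i<\rho_i\text{ for all }i\Big\}.$$
This is an open triangle of side $s$, with corners $\rho-se^l$. Its *side $j$* lies on the line $x_j=\rho_j$. Let $P$ be the set of $\rho$ with $\max_i\rho_i<\omega$. For $\rho\in P$, the closure of $T(\rho)$ lies in $\Omega$.

We integrate with respect to $d\rho=d\rho_1d\rho_2$. A point $x$ lies inside side $j$ exactly when $\rho_j=x_j$ and $x_i<\rho_i<x_i+s$. So by (2.1), for $g\ge0$,
$$\int\sum_{p\text{ on side }j\text{ of }T(\rho)}g(p)\,d\rho=s\int_{\text{type}\ne j}g\,d\ell.\tag{4.2}$$

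Take $\rho\in P$ such that all corners of $T(\rho)$ have generic coordinates. Let $K$ be a connected component of $x^{-1}(T(\rho))$ in $|G|$. For $i\ne j$, let $n_{ij}(K)$ be the total weight of the boundary points of $K$ that have type $i$ and lie on side $j$. Put
$$b_j(K)=n_{ij}(K)+n_{lj}(K),\qquad n_*(K)=\min_{i\ne j}n_{ij}(K).$$

If $n_*(K)>0$, then $K$ contains a node of $G$. Indeed, a component without a node is an arc inside one edge, and has only two boundary points.

The next lemma says that the components meet the three sides with nearly equal weight.

**Lemma 10.** *With $r=\rho-se^l$, we have $\sum_K\big(b_j(K)-b_l(K)\big)_+\le X_{ij}(r)$.*

*Proof.* Consider the part of $|G|$ with $x_i<r_i$. Color a point $j$ if $x_j>r_j$, and color it $l$ otherwise. The points where the color changes have total weight $L_{ij}(r)$, and every component $K$ has color $l$.

Now recolor with $j$ each $K$ for which $b_j(K)>b_l(K)$. This removes the color changes where $K$ meets side $j$, and creates color changes where it meets side $l$. Side $i$ lies outside the part being colored.

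The new coloring still separates $t_j$ from $t_l$ in the subgraph induced by the nodes with $x_i<r_i$. Each edge it cuts contains a color change. Hence
$$M_i(r_i)\le L_{ij}(r)-\sum_K\big(b_j(K)-b_l(K)\big)_+,$$
and (2.3) finishes the proof. □

Together with the straight flows, this shows that the three types lie in the same components.

**Lemma 11.** *There is an absolute constant $c_2$ such that, for $s=c_2\epsilon/2$,*
$$\int_P\sum_Kn_*(K)\,d\rho\ge\frac s{600}.$$

*Proof.* For now, let $s\le0.01$ be arbitrary. Let $\beta(K)=\max_jb_j(K)-\min_jb_j(K)$, and let $\eta(\partial K)$ be the sum of $\eta$ over the boundary points of $K$.

An oriented type-$i$ segment can enter $T(\rho)$ only through side $i+1$, and can leave only through side $i+2$. The net flow of $h^i$ out of $K$ is zero, so
$$|n_{ij}-n_{il}|\le\eta(\partial K).$$
Also $b_i-b_j=(n_{ji}-n_{ij})+(n_{li}-n_{lj})$, so
$$|n_{ij}-n_{ji}|\le\beta(K)+\eta(\partial K).$$
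These inequalities compare neighbors in the cyclic sequence $n_{12},n_{13},n_{31},n_{32},n_{23},n_{21}$. Any two terms are at most three steps apart. Therefore
$$n_*(K)\ge\frac16\sum_jb_j(K)-3\beta(K)-3\eta(\partial K).$$

We sum over $K$, integrate over $P$, and bound the three terms in turn.

- Every triangle whose boundary meets $\Omega_0$ has $\rho\in P$. By (4.2) and Corollary 8, $\int_P\sum_K\sum_jb_j(K)\,d\rho\ge2s/100$.
- For $\rho\in P$, the corners of $T(\rho)$ lie in $D$. By Lemma 10, (2.3), and Lemma 6, $\int_P\sum_K\beta(K)\,d\rho=O(\epsilon)$.
- By (4.2) and Lemma 9, $\int_P\sum_K\eta(\partial K)\,d\rho=O(s\epsilon)$.

The integral in the lemma is thus at least $s/300-O(\epsilon)$, where the constant does not depend on $s$. Take $c_2$ large, and then $\epsilon$ small enough that $s\le0.01$. □

## 4.3 Rows and columns

Fix $s$ as in Lemma 11, and let $\delta=2s=c_2\epsilon$. Choose $\theta_1,\theta_2$ independently and uniformly from $[0,\delta)$, and form the row strips and column strips. Almost surely, their boundary levels in $(0,1)$ are generic.

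A *candidate row* is a component of the preimage in $|G|$ of the intersection of $\Omega$ with a row strip. *Candidate columns* are defined in the same way. For a candidate row $R$ and a candidate column $C$, put
$$q(R)=\sum_{p\in\partial R}|h^1(p)|,\qquad q(C)=\sum_{p\in\partial C}|h^2(p)|.$$
Let $Q$ be the sum of $q$ over all candidates. The next lemma limits how much of a candidate's volume can lie in a few transverse strips.

**Lemma 12.** *We have $\mathrm EQ=O(1)$. If $R$ is a candidate row and $S$ is the preimage of a union of at most $N$ column strips, then*
$$\mathrm{vol}_1(R\cap S)\le N\delta\,q(R)+\int_R\eta\,d\ell.$$
*The same holds for candidate columns and row strips, with $\mathrm{vol}_2$ in place of $\mathrm{vol}_1$.*

*Proof.* A point lies on the boundary of at most two candidate rows. The boundary points on $\partial\Omega$ contribute $O(1)$ to $Q$, by the choice of $\omega$ and because $|h^1|\le w$.

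Every other boundary point lies in $\Omega$ on a level $x_1\in\theta_1+\delta\mathbb Z$. Such a point does not have type 1, so $|h^1|\le\eta$ there. By (2.1), the expected contribution of these points is at most
$$\frac2\delta\int_\Omega\eta\,d\ell=O(1).$$
Candidate columns are handled in the same way, so $\mathrm EQ=O(1)$.

For the second claim, apply conservation of $h^1$ to $R\cap\{x_2>b\}$. For almost every $b$, the net flow through the points of $R$ at level $x_2=b$, toward decreasing $x_2$, is at most $q(R)$. A type-1 point contributes at least $w-\eta$ to this flow, and a type-3 point contributes at least $-\eta$. Hence
$$\sum_{\substack{p\in R,\ x_2(p)=b\\ \text{type }1}}w(p)\le q(R)+\sum_{p\in R,\ x_2(p)=b}\eta(p).$$
Integrate over the levels $b$ in the given strips, a set of measure at most $N\delta$. For columns, use $h^2$ and the levels of $x_1$. □

*Proof of Theorem 1.* For a candidate row $R$ and a candidate column $C$, define
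$$\pi(R,C)=\int\sum_{K\subseteq R\cap C}n_*(K)\,d\rho.$$
The integral is over those $\rho\in P$ for which the closure of $T(\rho)$ misses all strip boundaries. For such $\rho$, each component $K$, together with its boundary points, lies in exactly one set $R\cap C$.

A fixed triangle misses the strip boundaries with probability $1/4$. So Lemma 11 gives
$$\mathrm E\sum_{R,C}\pi(R,C)\ge\frac s{2400}.\tag{4.3}$$
Since $n_*\le n_{12}$ and $n_*\le n_{21}$, equation (4.2) gives
$$\pi(R,C)\le s\cdot\min\{\mathrm{vol}_1(R\cap C),\ \mathrm{vol}_2(R\cap C)\}.\tag{4.4}$$

Say that $R$ and $C$ *cross* if they share a node of $G$. They do so whenever $\pi(R,C)>0$.

Let $N=\lfloor c_1/\epsilon\rfloor$. Repeatedly delete any candidate that crosses surviving candidates of the other kind from at most $N$ different strips.

Suppose that some candidates survive. The nodes in a candidate induce a connected subgraph, because a simple path between two nodes of $|G|$ consists of whole edges. So the node sets of the survivors form a weave of order $N+1$ and mesh $\delta$, and we are done.

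Suppose instead that, for almost all offsets, every candidate is deleted. Charge $\pi(R,C)$ to whichever of $R$ and $C$ is deleted first. The positive charges to a row $R$ come from disjoint columns in at most $N$ strips. By (4.4) and Lemma 12, they total at most
$$s\Big(N\delta\,q(R)+\int_R\eta\,d\ell\Big).$$
The same bound holds for columns. Summing over all candidates,
$$\sum_{R,C}\pi(R,C)\le s\Big(N\delta Q+2\int_\Omega\eta\,d\ell\Big).$$
Taking expectations and comparing with (4.3), we obtain
$$\frac1{2400}\le O(N\epsilon)+O(\epsilon)\le O(c_1)+O(\epsilon).$$
This is a contradiction when $c_1$ and $\epsilon$ are small enough. □

## 4.4 Treewidth and minors

**Lemma 13.** *If a graph of treewidth $t$ has a weave of order $N$, then $N\le2t+1$.*

*Proof.* Let $\Gamma$ be the bipartite graph that joins each row to the columns it meets. Take a tree decomposition of $G$ of width $t$. In each bag, replace every node by the row and the column containing it, where these exist.

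Each row or column is connected, so the bags containing it form a subtree. A row and a column that meet share a bag. Thus $\Gamma$ has treewidth at most $2t+1$, and so it has a vertex of degree at most $2t+1$. But its minimum degree is at least $N$. □

*Proof of Theorem 2.* We proved Theorem 1 under hypothesis (4.1). By Lemma 13, that hypothesis must fail whenever $0<\epsilon<c_1/(2t+1)$. Hence
$$w_0(G)\le\lambda\le\Big(\frac{12}{11}-\frac{c_1}{2t+1}\Big)\mathrm{vol}.$$
Section 2.2 shows how to find a cut of cost $\lambda$.

For the lower bound, list the nodes of the size-$d$ grid lexicographically by $(x_1,x_2)$. Adjacent nodes are at most $d+1$ positions apart, so the treewidth is at most $d+1$. For $t\ge2$, take the largest $d\le t-1$ with $d\equiv1\pmod3$. By (1.1), this grid has ratio $12/11-O(1/t)$. For $t=1$, a single edge between two terminals has ratio 1. □

*Proof of Corollary 3.* By Theorem 2, $G$ has treewidth $\Omega(1/\epsilon)$. Chuzhoy and Tan [7] proved that treewidth $g^9\,\mathrm{polylog}(g)$ forces a $g\times g$ grid minor. Demaine and Hajiaghayi [9] proved that treewidth $O(g)$ suffices in graphs that exclude a fixed minor, with a constant depending on that minor. This gives the first two claims.

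A minor-closed class with gap $12/11$ therefore contains all square grids, and every planar graph is a minor of a square grid. Conversely, the graphs in (1.1) are planar. □

# Chapter 5

# Many Terminals

In this chapter we prove Theorem 5. We round a $k$-terminal graph using a scheme for a much larger simplex. One terminal is spread over many coordinates, and symmetry makes the neighborhood of that terminal cheap.

## 5.1 Spreading out a terminal

Let $\tau=\tau^*_{1024k}$. Karger et al. [11, Theorem 2.3] proved that some cutting scheme attains the integrality gap. Thus there is a random labeling of the simplex with $1024k$ vertices that gives each vertex its own label, and that separates any two points with probability at most $\tau$ times their distance. After symmetrizing, we may assume that its distribution is invariant under permutations of the coordinates and the corresponding labels.

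Fix an embedded graph with $k$ terminals, and draw its edges straight. Let $u_i(a)$ be the weight of the edges crossing the level $x_i=a$. Equation (2.2) still holds.

**Lemma 14.** *For each terminal $t_i$ and almost every $\rho\in(1/1024,1)$,*
$$w_0(G)\le\tau\Big(\mathrm{vol}-\int_{1-\rho}^1u_i(a)\,da\Big)+\frac{u_i(1-\rho)}{\lfloor1/\rho\rfloor}.$$

*Proof.* Assume that no node has $x_i=1-\rho$, and let $n=\lfloor1/\rho\rfloor$. In the large simplex, set aside $n$ disjoint blocks of $k-1$ coordinates, and one further coordinate. For $x\in\Delta$, let $\bar x$ be $x$ with its $i$-th coordinate deleted.

Draw $z_1,\dots,z_n$ independently from the points where edges cross $x_i=1-\rho$, with probability proportional to weight. (If $u_i(1-\rho)=0$, use any fixed point on that level.) Each $\bar z_m$ has coordinate sum $\rho$. Define
$$F(x)=(\bar x,0,\dots,0,\ 0)+\frac{x_i}{1-\rho}\,(0,\bar z_2,\dots,\bar z_n,\ 1-n\rho).$$
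This maps $\Delta$ isometrically into the large simplex. It sends the vertices other than $e^i$ to the vertices of the first block.

Apply the random labeling, independently of the $z_m$. Assign $x$ to terminal $t_j$, for $j\ne i$, if $x_i\le1-\rho$ and $F(x)$ receives the label of $j$ in the first block. Assign every other point to $t_i$. This defines a multiway cut of $G$.

Split each edge that crosses $x_i=1-\rho$ at its crossing point. The pieces with $x_i\ge1-\rho$ have volume at least $\int_{1-\rho}^1u_i$. Each remaining piece has its ends separated with probability at most $\tau$ times its length. This accounts for the first term of the bound.

The only other way for an edge to be cut is that its crossing point is not assigned to $t_i$. The map $F$ does not depend on $z_1$. So the expected weight of such crossing points is $u_i(1-\rho)$ times the probability that
$$F(z_1)=(\bar z_1,\bar z_2,\dots,\bar z_n,\ 1-n\rho)$$
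receives a label in the first block. By symmetry the $n$ blocks are equally likely, so this probability is at most $1/n$. □

## 5.2 Choosing the radius

If $u_i$ is nearly constant close to the terminal, Lemma 14 replaces a cost of about $\tau\rho u_i$ by one of about $\rho u_i$. The slice costs cannot grow quickly at every scale, so some radius yields a saving.

*Proof of Theorem 5.* By (1.2), $\tau>1.199$. Put $Z=\tau\cdot\mathrm{vol}-w_0(G)$. Adding isolated terminals shows that $\tau_k^*\le\tau$, so $Z\ge0$. We must show that $Z\ge\mathrm{vol}/(10^4k)$. This is clear if $w_0(G)<\mathrm{vol}$, so assume otherwise.

Define
$$W(\rho)=\sum_i\int_{1-\rho}^1u_i(a)\,da-\frac{kZ}\tau.$$
Summing Lemma 14 over $i$ gives $W'(\rho)\ge\tau\lfloor1/\rho\rfloor W(\rho)$ for almost every $\rho\in(1/1024,1)$. Also,
$$\tau\int_{1/1024}^1\lfloor1/\rho\rfloor\,d\rho=\tau\sum_{m=2}^{1024}\frac1m>1.199\cdot6.509>7.8.$$
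By (2.2), $W(1)\le2\,\mathrm{vol}$. Integrating the differential inequality therefore gives
$$W(1/1024)\le2e^{-7.8}\,\mathrm{vol}.$$

At any generic level $a$, the $k$ slices together form a multiway cut. So $\sum_iu_i(a)\ge w_0(G)\ge\mathrm{vol}$, and
$$W(1/1024)\ge\frac{\mathrm{vol}}{1024}-\frac{kZ}\tau.$$
Combining the two bounds,
$$kZ\ge\tau\Big(\frac1{1024}-2e^{-7.8}\Big)\mathrm{vol}>10^{-4}\,\mathrm{vol}.$$
Taking the supremum of $\gamma$ over all embedded graphs with $k$ terminals completes the proof. □

# Chapter 6

# Conclusion

For three terminals, the appearance of grids among the worst cases is forced. A graph within $\epsilon$ of the gap contains a weave of order $\Omega(1/\epsilon)$, and as $\epsilon\to0$ its weights on the hexagon approach a unique limit. Grids achieve the best trade-off between ratio and treewidth, up to a constant factor. When the number of terminals is unrestricted, no finite graph is a worst case.

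## 6.1 Future work

Our constant $c_1$ is not explicit, because Corollary 8 was proved by compactness. It would be interesting to find the sharp constant in Theorem 2.

We also do not know whether every three-terminal graph within $\epsilon$ of the gap has a grid minor of side $\Omega(1/\epsilon)$. Corollary 3 gives this only when a fixed minor is excluded.

The main open case is fixed $k\ge4$, the setting of Shin's lower bound computations. Our proof starts from an optimal cutting scheme, and none is known explicitly there. A first step would be to decide whether some finite graph attains $\tau_4^*$.
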